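# TCP-like Flow Control Can Oscillate in All-FIFO Fluid Networks at Arbitrarily Low Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fluid sessions that slow down while some server on their path holds a queue, and otherwise speed up to a peak rate. Andrews and Slivkins showed that such sessions can oscillate even though their injection rates never overload a server. Their network uses priority servers, and they conjectured that FIFO servers suffice. We prove this conjecture in a stronger form. Take any flow control whose rate falls continuously to zero in finite time, and recovers in finite time without a large initial jump. For every $\rho>0$ we construct a network of identical FIFO servers that has a periodic trajectory with wide oscillations. All sessions run the given flow control on simple paths, there are no propagation delays, and the peak rates sum to at most a $\rho$ fraction of each service rate.

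**Keywords:** flow control, FIFO, stability.

## I. Introduction

This paper concerns the interaction between end-to-end flow control and the queues inside a network. In the classical analysis of Kelly, Maulloo and Tan [2], the congestion of a server is a function of the injection rates of its sessions, and these rates converge to the maximizer of a utility function. Once queues form, however, data can reach a server at a rate very different from the one at which it was injected.

Andrews and Slivkins [1] showed that this difference alone can prevent convergence. They built a fluid network that returns periodically to its initial state, although the injection rates are feasible at all times. Their theorem takes three liberties. Some servers use strict priorities, the service rates are chosen individually, and the sessions use three different values of a damping parameter.

They conjectured that the priorities can be removed. They also asked whether one damping parameter suffices for multiplicative decrease, having shown that a small enough one suffices for a family that includes additive decrease. We remove all three liberties at once, and we also make the load arbitrarily small.

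### A. The model: network dynamics

We use the fluid model of [1], with FIFO servers only and zero propagation delays. The path of a session is a finite sequence of *visits* to servers. It is *simple* if no server is repeated.

Consider a server with service rate $c$ and total arrival rate $a(t)$. Its *height* $h(t)$ is the amount of fluid that it stores, divided by $c$. The server is *busy* if $h>0$, and then $h'=a/c-1$. Otherwise $h'=\max(a/c-1,0)$. Fluid that arrives at time $t$ leaves at time
$$\theta(t)=t+h(t).$$
That is, the cumulative arrivals $A$ and departures $D$ of each visit satisfy $D(\theta(t))=A(t)$. A busy server therefore divides the rates of all streams arriving at time $t$ by the same factor $\theta'(t)=a(t)/c$. Statements about rates are meant for almost every time.

### B. The model: flow control

A session is *blocked* if some server on its path is busy. It is *happy* if all these servers are empty and have arrival rates strictly below their service rates.

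A flow control consists of a *peak rate* $\varepsilon$ and two functions $f$ and $g$. A session that becomes blocked at time $s$, while at its peak rate, injects at rate $f(t-s)$ as long as it stays blocked. A session that becomes happy at time $s$, while at rate zero, injects at rate $\min(g(t-s),\varepsilon)$ as long as it stays happy. No other transitions occur in our example, so the remaining rules of the flow control may be arbitrary.

Fix $T,t_0>0$ and a nondecreasing function $\omega$ with $\omega(0+)=0$. We call a flow control *admissible* if:

- **(F1)** $f$ is nonincreasing, $f(0)=\varepsilon$, $f(t)=0$ for $t\ge T$, and $|f(t)-f(t')|\le\varepsilon\,\omega(|t-t'|)$.
- **(F2)** $g$ is nondecreasing, $g(T)\ge\varepsilon$, and $g(t_0)\le\varepsilon/4$.

Take any mechanism $(f_\delta,g_\delta)$ that satisfies axioms (A1)–(A5) of [1], any one damping parameter $\delta$, and any $\varepsilon>4g_\delta(0+)$. Then $f=f_\delta(\varepsilon,\cdot)$ and $g=g_\delta$ are admissible for suitable $T,t_0,\omega$. This covers additive decrease and the multiplicative decrease of [1], which reaches zero in finite time.

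Two conventions differ from those of [1], and neither changes the dynamics. First, in [1] a session that faces a busy server, but has rate zero and no stored fluid, is called stable. Its rate stays zero in both descriptions. Second, [1] enforces the peak rate by a private server of rate $\varepsilon$ at the start of each path. Such servers may be added here too. They are FIFO and never hold a queue, and our statements about service rates and load then refer to the other servers.

### C. The main result and an extension

A network has *load at most $\rho$* if, at every server, the peak rates summed over all visits are at most $\rho$ times the service rate. For $\rho\le1$ this makes the injection rates feasible at all times.

A network *oscillates widely* if the equations above have a periodic solution in which every height, every injection rate, and the arrival and departure rates of every visit are each zero on some time interval and positive on another.

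**Theorem 1.** *For every admissible flow control and every $\rho>0$, there is a finite network that oscillates widely and has the following properties:*

1. *all servers are FIFO and have the same service rate;*
2. *all sessions run the given flow control and have simple paths;*
3. *the load is at most $\rho$.*

*The network depends only on $\varepsilon,T,t_0,\omega$ and $\rho$.*

If we allow unequal service rates and non-simple paths, one network works even when every session chooses its own $f$ and $g$.

**Theorem 2.** *Given $\varepsilon,T,t_0,\omega$ and $\rho>0$, there is a finite FIFO network of load at most $\rho$ that oscillates widely under every assignment of admissible flow controls to its sessions. Its service rates are rational multiples of $\varepsilon$, and its paths need not be simple.*

### D. Remarks

For $\rho<1$ our networks also have an ideal steady state, with no queues and all sessions at peak rate. Moreover, Bramson [3] proved that a FIFO fluid network with constant injection rates, class-independent service rates and load below one empties from every initial state. Thus our queues would vanish if all sessions ignored congestion and injected at peak rate. The congestion persists because they back off.

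FIFO is known to be unstable at low load when service times depend on the class [4], or when an adversary times the injections [6], [7]. Neither freedom is available here. The oscillations of adaptive sources simulated in [8] involve priority or GPS servers and packet losses. Those in [9] concern window flow control with round-trip delays.

Several of our ideas come from earlier work. Looping fluid through consecutive servers, while cross traffic moves the queue from one server to the next, is the basic gadget of [1]. Chains of gadgets in which cross traffic delays old data appear in [5]–[7]. Using repeated visits to hold fluid back at a FIFO server is in the spirit of [4].

The obstacle identified in [1] is that a FIFO server always lets a little fluid through too early. We bound the rate of this fluid at all times, and we flush it out completely twice per period.

### E. Preliminaries

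We choose units so that $\varepsilon=T=1$. Our first lemma reduces Theorem 1 to Theorem 2. It is a weighted version of the ring of copies described in [1].

**Lemma 1.** *A FIFO network with rational service rates can be replaced by one with simple paths, a common service rate and the same load. Every trajectory of the old network yields a trajectory of the new one, in which each session has the rates of an old session and each server has the height of an old server.*

*Proof.* Choose $Z$ so that, for each server $Q$ of rate $c_Q$, the number $z_Q=Zc_Q$ is an integer larger than every path length. Let $L$ be a common multiple of the $z_Q$. Replace $Q$ by $z_Q$ copies of rate $L/Z$, and replace each session by $L$ copies. If the $k$th visit of a session is to $Q$, send its $i$th copy to copy $(i+k)\bmod z_Q$ of $Q$.

The new paths are simple. Each copy of $Q$ receives $L/z_Q$ copies of every visit to $Q$, and its service rate is $(L/z_Q)c_Q$. So the load is unchanged, and the equations hold when all copies follow their originals. ∎

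We will build trajectories as follows. We designate some servers as *idle* and let fluid cross them without delay. Afterwards we check that their arrival rates are below their service rates. The departures of a busy server up to time $\theta(t)$ are determined by its contents at time $t$. Hence, if all other servers are busy, the trajectory extends uniquely by a *step* as long as their smallest height. When a queue starts we use the following lemma, which is proved in Appendix A.

**Lemma 2.** *A server of rate $c$ is empty at time $0$ and receives finitely many inputs during $[0,t_1]$. Input $i$ has rate at most $\alpha_i$ and makes $k_i$ consecutive visits. Suppose that the total input rate is at least $c$, and that $\sum_{i:k_i>1}k_i^2\alpha_i<c$. Then the FIFO equations have exactly one solution on $[0,t_1]$. It has $\theta'\ge1$, so input $i$ has rate at most $\alpha_i$ on each visit.*

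### F. Organization of the paper

Section II describes the example informally, and Section III defines it. Section IV analyzes half of a period, and Section V proves the theorems. Section VI lists open questions.

## II. Overview of the Example

The network has two identical halves, each of which is a row of servers. A block of fluid, the *core*, moves along one row. It loops many times through a server $Q_j$, then through $Q_j$ and $Q_{j+1}$ alternately, and then through $Q_{j+1}$ alone. New cross traffic enters at $Q_{j+1}$ at full rate, while the cross traffic that ends at $Q_j$ has already backed off. So $Q_{j+1}$ is the tighter bottleneck, and the queue moves there. This works even if $Q_{j+1}$ is slightly faster than $Q_j$.

The core grows as it moves. A light *feeder* session that visits each busy server very many times is held until the queue leaves that server. Its fluid is then released in a short burst, which lands inside the core.

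At the end of the row the core is very large. It fills one last server and exits, leaving the fluid of the last group of feeders alone in the network. This fluid starts a small core in the other half. The only relevant information passed between the halves is the amount of this fluid, so a one-dimensional fixed point gives exact periodicity.

## III. Construction

### A. Construction: the parameters

Assume $\rho\le1/4$. By (F1) there is $b>0$, depending only on $\omega$, such that
$$2b\le\int_0^\infty f\le1$$
for every admissible $f$. We choose the parameters in the order of Table I. Each is sufficiently large in terms of $\rho,\omega,t_0$ and the earlier ones.

| Parameter | Derived quantities | Role |
|---|---|---|
| $w=\lceil48/(\rho b)\rceil$ | | span of a cross session |
| integer $J$ | $\gamma=1/(J-\frac12)$ | loops through two servers |
| $C$, a multiple of $2J-1$ | $K=\lceil\rho C/8\rceil+1$, $d=b/(3C)$ | scale of the service rates |
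| integer $M$ | $N=4^{(w+1)M}$, $n=N^2+w+1$ | loops of a feeder |

*Table I. Parameters of the construction.*

Constants in $O(\cdot)$ depend only on $w$. The choice of $C$ ensures in particular that
$$\omega\big(20/(\gamma C)\big)\le\gamma^3,\qquad 4/C\le t_0. \tag{1}$$

### B. Construction: the layout

Each half has servers $Q_1,\dots,Q_n,R$, with service rates
$$c_j=C(N+j)\ \ (j\le N^2),\qquad c_j=\frac{c_{j-1}}{1+\gamma}\ \ (j>N^2),\qquad c_R=\frac{c_n}4 .$$
We write paths as words. The *spine* of a half is the path $P_1P_2\cdots P_n$, whose *segments* are
$$P_j=Q_j^K\,(Q_{j+1}Q_j)^J\quad(j<n),\qquad P_n=Q_n^K\,R .$$
A *position* is an occurrence of a server in the spine. For $2\le j\le n$ put
$$x_j=(1+\gamma)c_j-c_{j-1}. \tag{2}$$
This is the integer $\gamma C(N+j)+C$ if $j\le N^2$, and it is zero otherwise. Each half has the following sessions.

- For $2\le j\le N^2$, a group $S_j$ of $x_j$ *cross sessions* has path $Q_jQ_{j+1}\cdots Q_{j+w}$.
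- For $w+2\le j<n$, one *feeder* $H_j$ has path $Q_{j-w}^M\cdots Q_j^M\,P_{j+1}\cdots P_n$.
- A group $H_n$ of $N$ feeders, called *seed sessions*, has path $Q_{n-w}^M\cdots Q_n^M\,R$, followed by the whole spine of the other half.

The prefix $Q_{j-w}^M\cdots Q_j^M$ is the *trap* of $H_j$. Let $\nu_j\in\{1,N\}$ be the number of sessions in $H_j$. Groups with indices outside the stated ranges are empty. No cross session visits $Q_1$ or $Q_n$, and no trap contains $Q_1$.

Consecutive rates $c_j$ differ by a factor of at most $1+\gamma$. It follows that
$$\tfrac12C(N+j)\le c_j\le C(N+j),\qquad x_i\le2\gamma c_j\ \text{ for }|i-j|\le w+1. \tag{3}$$
Also $\nu_i\le c_j/N$ whenever the trap of $H_i$ contains $Q_j$.

The analysis uses the quantities
$$\zeta=\gamma d/8,\qquad M_0=\lceil1/\zeta\rceil+1,\qquad \Lambda=2^{-M_0}(1+\gamma/2)^{M-M_0},$$
$$\beta_1=\frac{c_1}{c_R},\qquad \beta_j=\beta_{j-1}+\frac2{\Lambda c_j},\qquad \xi=\beta_n+N^{-1/2}.$$
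We have $\beta_1\le8/N$ and $\sum_j1/c_j=O(\log N)=O(M)$. Since $M_0$ does not depend on $M$, the number $\xi$ decays exponentially in $M$. We may therefore assume that
$$M\ge K+2J,\qquad \Lambda\ge4/d,\qquad M^3\xi\le\gamma^3,\qquad NM/c_n<d. \tag{4}$$

### C. Construction: the load constraints

At most $N+j$ sessions visit $Q_j$ along the spine, each at most $K+2J$ times. Adding the cross sessions and the traps, the load of $Q_j$ is at most
$$\frac{2(K+2J)}C+2(w+1)\gamma+\frac{(w+1)M}N .$$
Each term is at most $\rho/3$. The load of $R$ is at most $(2N+n)/c_R\le16/C\le\rho$.

## IV. A Half-Cycle

### A. Half-cycle: the main lemma

Call the halves $\mathcal A$ and $\mathcal B$. Let $R'$ be the last server of $\mathcal B$. Unprimed names refer to $\mathcal A$. A *launch state of size $m$ for $\mathcal A$* is a state in which:

- $R'$ holds $m$ units of fluid, all from the seed sessions of $\mathcal B$, and all other servers are empty;
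- all sessions through $R'$ have injection rate zero;
- the other sessions of $\mathcal A$ are at peak rate, and the cross sessions of $\mathcal B$ are happy.

Launch states for $\mathcal B$ are defined symmetrically.

**Lemma 3.** *Let $m\in[bN,N]$. From any launch state of size $m$ for $\mathcal A$ there is a trajectory to a launch state for $\mathcal B$, of some size $\Phi_{\mathcal A}(m)\in[bN,N]$. The final state depends only on $m$, and $\Phi_{\mathcal A}$ is continuous.*

The trajectory consists of the phases in Table II. Server $Q_j$ becomes busy at time $s_j$, where $s_1=0$. For $j<n$ it empties at time $e_j$. We construct the phases in order, treating the unlisted servers as idle. This treatment is justified in Section IV-G. Continuity is proved in Appendix B.

| Phase | Time | Busy servers | Heights |
|---|---|---|---|
| launch | $(0,e_0)$ | $R',Q_1$ | $R'$ drains |
| holding $j$ | $(e_{j-1},s_{j+1})$ | $Q_j$ | $h_j\ge d$ |
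| transfer $j<n$ | $(s_{j+1},e_j)$ | $Q_j,Q_{j+1}$ | $h_j'=-\gamma+O(\gamma^2)$, $h_{j+1}'=\gamma+O(\gamma^3)$ |
| reset | after $s_{n+1}$ | $Q_n,R$ | $Q_n$ drains |

*Table II. The phases of a half-cycle.*

### B. Half-cycle: the launch

Until time $e_0=m/c_R$, seed fluid enters $Q_1$ at rate $c_R$. It visits $Q_1$ exactly $K+J$ times. Let $\lambda$ be the positive root of
$$c_1\lambda=c_R\sum_{k=0}^{K+J-1}\lambda^{-k},$$
so that $\lambda\ge1/\beta_1\ge2$. The FIFO equations on $[0,e_0]$ are solved by $\theta_1(t)=\lambda t$, with arrival rate $c_R\lambda^{1-k}$ on the $k$th visit. Every stream that leaves $Q_1$ for another server has rate at most $c_R/\lambda^2\le\beta_1c_1$.

Mark two points that move with the fluid along the spine. The *front* enters the spine at time $e_0/\lambda$, and the *rear* enters at time $e_0$. FIFO preserves order along the spine. We call the spine fluid between the marks the *core*, and the spine fluid ahead of the front the *leak*. The leak and the fluid in traps are together called *dust*.

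At time $e_0$ the front begins its second visit to $Q_1$, just as the rear begins its first. The core has mass $m(1-1/\lambda)\ge bN/2$. The contents of $Q_1$ arrived during $[e_0/\lambda,e_0]$. In that interval the core formed at least half of the arrivals, and the leak at each position arrived at no more than $\beta_1$ times the rate of the core.

### C. Half-cycle: the invariants

Let $u_j$ and $y_j$ be the arrival and departure rates of the core at $Q_j$, and let $a_j$ be the total arrival rate. Let $X_j$ be the total injection rate of the cross sessions through $Q_j$. By (3), $X_j\le2(w+1)\gamma c_j$. Put $\eta=3(w+2)\gamma$. From time $e_0$ to time $s_{n+1}$ we maintain four invariants.

- **(I1)** If $Q_j$ is busy, then $u_j$ and $a_j$ lie in $[(1-\eta)c_j,(1+\eta)c_j]$.
- **(I2)** If $Q_j$ is busy, then the leak arrives at each position of $Q_j$ in segment $P_i$ at rate at most $\beta_iu_j$.
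- **(I3)** The two marks are at the same place in the same queue, and the front has made one more visit to that server. The spine holds nothing behind the rear. By holding phase $j$, each feeder $H_i$ with $w+2\le i<j$ has stopped injecting, has emptied its trap, and has added at least $b$ units to the core.
- **(I4)** The phases follow Table II, and each transfer lasts at most $8/(\gamma C)$.

The deductions in this subsection and the next use only the part of the trajectory already constructed. We may therefore apply them when extending it.

Fluid injected by a happy session exits at once, so each feeder adds at most one unit to the core. By (I3) and (3), the mass $m_j$ of the core in holding phase $j$ satisfies
$$N+j\ \ge\ m_j\ \ge\ bN/2+b\max(j-w-2,0)\ \ge\ b(N+j)/3\ \ge\ dc_j. \tag{5}$$

A *dust stream* is the leak at one position, or the fluid of one group $H_i$ at one visit of its trap. Each server carries at most $(w+2)M$ dust streams.

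**Claim 1.** *A busy server $Q_j$ has height at most $4/C$, and its current contents depart as follows.*

*(a) The leak leaves each position in $P_i$ at rate at most $\beta_iy_j$. Each dust stream has rate at most $\xi c_j$, so all dust together has rate $O(\gamma^3)c_j$.*

*(b) Each cross session has rate at most $2$, and $y_j(t)=c_j-X_j(t)+O(\gamma^2)c_j$.*

*Proof.* By (I1) and Section IV-B, the core makes up at least half of the contents of $Q_j$. At most $N+j$ units of core can be there. So $h_j\le2(N+j)/c_j\le4/C$.

FIFO preserves ratios of simultaneous arrival rates, so the bound on the leak follows from (I2) and Section IV-B. By (I1), each visit in a trap multiplies a rate by at most $2$. A trap stream of $H_i$ thus has rate at most $2^{(w+1)M}\nu_i=\sqrt N\,\nu_i\le c_j/\sqrt N$. Together with (4), this proves (a).

Cross fluid makes at most $w+1$ visits. It is delayed by at most $4(w+1)/C$, and its rate is multiplied by $1+O(\gamma)$. By (1), each cross session leaves $Q_j$ at its current injection rate plus $O(\gamma)$. There are $O(\gamma)c_j$ such sessions, and the total departure rate is $c_j$. This proves (b). ∎

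A holding phase consists of the front's current visit and $K-1$ further visits, or just $K-1$ visits when $j=1$. Each full visit lasts between $d$ and $4/C$. Since $(K-1)d\ge\rho b/24\ge2/w$, we obtain
$$s_{j+1}-e_{j-1}\ge2/w,\qquad s_{j+w}-s_j\ge2. \tag{6}$$
Also $4(K+1)/C+16/(\gamma C)\le1$, so every departure considered in Claim 1 occurs by time $s_j+1$.

Group $S_j$ is blocked during $(s_j,e_{j+w})$. Group $H_j$ is blocked from $s_{j-w}$ to the end of the half-cycle. Each starts this interval at peak rate. For the seed sessions of $\mathcal A$ this holds because they are happy from $e_0$ to $s_{n-w}>e_0+1$. Each stops injecting within one time unit of becoming blocked. The seed sessions of $\mathcal B$ remain blocked, at rate zero, throughout.

### D. Half-cycle: the traps

For $j<n$, let $r_j$ be the time in transfer $j$ at which $h_j$ falls to $\zeta$. By Table II,
$$s_{j+1}+d/2\le r_j<e_j .$$
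Put $r_n=s_{n+1}$. Suppose that $Q_i$ lies in the trap of $H_j$. We call fluid of $H_j$ *early at $Q_i$* if it begins its $M$th visit to $Q_i$ before time $r_i$.

**Claim 2.** *Fluid of $H_j$ that is early at $Q_i$ was injected by time $s_{j-w}+1/\Lambda$. It leaves its $M$th visit to $Q_i$ at rate at most $\nu_j$. If it leaves after time $s_i$, this rate is at most $\nu_j/\Lambda$.*

*Proof.* Fluid that reaches $Q_i$ before $s_i$ crosses it unchanged. Consider early fluid that first arrives at a time $t>s_i$. Its visits begin at the times $t,\theta_i(t),\dots,\theta_i^{M-1}(t)$, where powers denote iterates.

The interval $[e_{i-1},r_i]$ has length at most $1$, and $h_i\ge\zeta$ on it. So it contains at most $M_0$ of these times, and at each of them $\theta_i'\ge1/2$. The other times lie in transfer $i-1$, where $\theta_i'\ge1+\gamma/2$. As $\theta_i$ is bi-Lipschitz, the chain rule gives $(\theta_i^M)'(t)\ge\Lambda$. Thus the $M$ visits divide the rate by at least $\Lambda$.

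By monotonicity, the same derivative bound holds throughout $(s_i,t)$. Since $\theta_i^M(s_i)=s_i$ and $\theta_i^M(t)\le s_i+1$, we get $t\le s_i+1/\Lambda<r_{i-1}$. Hence fluid that is early at $Q_i$ was also early at $Q_{i-1}$, if that server is in the trap. The claim follows by induction along the trap. ∎

Call fluid of $H_j$ *late* if it is not early at $Q_j$. Late fluid leaves the trap no sooner than $r_j$. It includes everything injected after $s_{j-w}+1/\Lambda$, and nothing injected before $s_{j-w}$. Since $1/\Lambda\le b$,
$$\text{the amount of late fluid of }H_j\text{ lies in }[b\nu_j,\nu_j]. \tag{7}$$

### E. Half-cycle: a holding phase

Holding phase $j$ ends at the time $s_{j+1}$ when the front leaves the block $Q_j^K$. Until then, core fluid that leaves $Q_j$ returns to it at once, either directly or through the idle server $Q_{j-1}$. So $u_j=y_j$, and $h_j\ge d$ by (5). Finitely many steps therefore cover the phase.

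Cross fluid arrives at rate $X_j$. Arriving dust has just left $Q_j$ or has just been injected, so its rate is $O(\gamma^3)c_j$. Claim 1 gives
$$u_j=c_j-X_j+O(\gamma^2)c_j,\qquad a_j=(1+O(\gamma^2))c_j ,$$
which proves (I1).

The leak arriving at a position of $Q_j$ comes from the previous position of $Q_j$, and no feeder adds fluid in between. So Claim 1(a) and $u_j=y_j$ give (I2). The marks leave and return together, which preserves (I3).

### F. Half-cycle: a transfer phase

Let $j<n$, and put $s=s_{j+1}$ and $v=c_j-X_j(s)$. At time $s$ the rear begins its last visit in $Q_j^K$. From then on, all core fluid that leaves $Q_j$ goes to $Q_{j+1}$. It returns to $Q_j$ after each of its first $J$ visits to $Q_{j+1}$. Its visit number $J+1$ is the first position of $P_{j+1}$, which is where $H_j$ joins the spine.

We extend the trajectory as long as $h_j>0$, subject to two provisos. The first is that $t-s\le20/(\gamma C)$. The second is that the front has not completed visit $J+1$ to $Q_{j+1}$. We will see that neither proviso ends the phase.

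**The rates.** By Claim 1(b) and (1),
$$y_j=(1+O(\gamma^2))v. \tag{8}$$
The only cross sessions that end at $Q_j$ are those of $S_{j-w}$. By (6), they have stopped injecting and their fluid has left. So the entire output of $Q_j$, except possibly for dust, goes to $Q_{j+1}$. In addition, $S_{j+1}$ injects there at rate $(1-O(\gamma^3))x_{j+1}$. By (2), these inputs have total rate $(1+\gamma+O(\gamma^3))c_{j+1}$.

On the first interval $[s,\theta_j(s)]$, the output of $Q_j$ is already determined. The inputs that revisit $Q_{j+1}$ without passing through $Q_j$ are $O(1)$ dust streams. Each has rate $O(\xi)c_{j+1}$ and makes at most $M$ visits. By (4), Lemma 2 applies, and it gives the first step. Afterwards both heights are positive, and we use ordinary steps.

Dust, including the fluid leaving the trap of $H_j$, arrives at either server at total rate $O(\gamma^3)c_j$. This follows from Claim 1(a), together with Lemma 2 in the first step. Therefore
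$$\theta_{j+1}'=a_{j+1}/c_{j+1}=1+\gamma+O(\gamma^3). \tag{9}$$
We have $y_j\le u_{j+1}\le y_j+\xi c_j$, where the excess comes from $H_j$. Dividing by (9) gives
$$u_j=y_{j+1}=(1-\gamma+O(\gamma^2))v,\qquad a_j=u_j+X_j+O(\gamma^3)c_j=(1-\gamma+O(\gamma^2))c_j. \tag{10}$$
Equations (8)–(10) prove (I1) and the slopes in Table II. As in Claim 1, $h_{j+1}\le4/C$. Since $h_{j+1}(t)\ge\gamma(t-s)/2$, we get $t-s\le8/(\gamma C)$. This settles the first proviso.

**The number of loops.** For this count, consider only the $m_j$ units of core present at time $s$. Let $U(t)=\int_s^ty_j$ be their cumulative arrivals at $Q_{j+1}$, and let $G(t)\le m_j$ be the amount of them stored there. Then $G(t)=\int_{t'}^ty_j$, where $\theta_{j+1}(t')=t$. By (9),
$$t-t'=(1+O(\gamma^2))\frac{\gamma}{1+\gamma}(t-s).$$
Combining this with (8) yields
$$U=(1+O(\gamma^2))\Big(1+\frac1\gamma\Big)G=\Big(J+\frac12+O(\gamma)\Big)G. \tag{11}$$

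The front would complete visit $J+1$ when the cumulative departures $U-G$ reach $Jm_j$. By (11) they stay below this value, which settles the second proviso. So the steps continue, and they accumulate only at the time $e_j$ when $h_j$ reaches zero. We extend the trajectory to $e_j$ by continuity. This proves (I4).

For $t\in[r_j,e_j]$ we have $G\ge m_j-c_j\zeta\ge(1-\gamma/8)m_j$. Then (11) gives
$$Jm_j<U(t)<(J+1)m_j\qquad(r_j\le t\le e_j). \tag{12}$$
Throughout this interval, the front has begun visit $J+1$ and the rear has not.

By (6), $H_j$ stopped injecting before time $s$. All servers of its trap are empty at time $e_j$. So all its late fluid joins the spine during $[r_j,e_j]$, and by (12) this fluid lands between the marks. None of its fluid lands behind the rear. The marks follow the same sequence of busy servers, so they stay together. With (7), this proves (I3).

**The leak.** Leak arriving at a busy server has one of three origins.

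- It goes from $Q_{j+1}$ to $Q_j$, at rate at most $\beta_jy_{j+1}=\beta_ju_j$.
- It goes from $Q_j$ to $Q_{j+1}$, at rate at most $\beta_jy_j\le\beta_ju_{j+1}$.
- It returns from $Q_{j+1}$ to $Q_{j+1}$ within $P_{j+1}$, at rate at most $\beta_{j+1}y_{j+1}$. This is at most $\beta_{j+1}u_{j+1}$ by (8) and (10).

At the first position of $P_{j+1}$ we must add the fluid of $H_j$ that joins ahead of the front. By (12) this fluid is early. By Claim 2 its rate is at most
$$1/\Lambda\le(\beta_{j+1}-\beta_j)u_{j+1}.$$
This proves (I2). In the first step, the departure bounds for $Q_{j+1}$ used above follow by induction along the spine, because FIFO preserves the ratio of leak to core. In all other cases they are given by Claim 1(a).

### G. Half-cycle: the idle servers

We now check that, up to time $s_{n+1}$, every idle server has arrival rate strictly below its service rate. This also shows that every session that is not blocked is happy.

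The core crosses an idle server in only one situation. Just after time $e_j$, the part of it that is on visit $J$ to $Q_{j+1}$ must still pass through $Q_j$. This takes time at most $4/C\le t_0$. That fluid entered $Q_{j+1}$ during the transfer, so its rate is $(1-\gamma+O(\gamma^2))v$.

Meanwhile $S_{j-w}$ has begun to recover. By (F2) and (3), its rate is at most $x_{j-w}/4\le\gamma c_j/2$. The other cross sessions through $Q_j$ are still blocked, so their total rate is at most $X_j(s_{j+1})$. Hence
$$a_j\le(1-\gamma/2+O(\gamma^2))c_j<c_j .$$

In every other situation, fluid arriving at an idle server has just been injected or has just left a busy server. There are four kinds.

- Newly injected fluid has at most its peak rate.
- Cross fluid has at most twice its peak rate, by Claim 1.
- Trap fluid that leaves a busy $Q_j$ for an idle server does so before $s_{j+1}\le r_j$. It is early, so it has at most its peak rate, by Claim 2.
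- Leak from a busy $Q_j$ has rate at most $\xi c_j$ at each position. It reaches only later servers of $\mathcal A$, whose service rates are at least $c_j/8$.

So the arrival rate is at most $2\rho+8M\xi<1$ times the service rate.

### H. Half-cycle: the reset

At time $s_{n+1}$ the front leaves $Q_n$ for $R$, and the rear begins its last visit to $Q_n$. The rear leaves at time $t^*=\theta_n(s_{n+1})\ge s_{n+1}+d$. Until then, the core enters $R$ at rate at least $c_n/2=2c_R$. So $\theta_R'\ge2$ on this interval, and $h_R(t^*)\ge d$.

The fluid of $H_n$ that reaches $R$ before $t^*$ is exactly its early fluid. By Claim 2 it arrives at rate at most $N$, and $R$ does not increase this rate. The servers of $\mathcal B$ therefore stay idle until time $\theta_R(t^*)$.

By (6), all sessions through $Q_n$ or $R$ have stopped injecting. At time $t^*$, server $Q_n$ holds only the late fluid of $H_n$. Call its amount $\Phi_{\mathcal A}(m)$. By (7) it lies in $[bN,N]$. This fluid needs at most $M$ more visits, so by (4) all of it reaches $R$ within time $NM/c_n<d$. Nothing else enters $R$ after $t^*$.

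At time $\theta_R(t^*)\ge t^*+d$, the core and the leak have left the network. Server $R$ holds exactly the late fluid of $H_n$, and all other servers are empty. All sessions through $R$ have rate zero, and the cross sessions of $\mathcal A$ are happy. The remaining sessions of $\mathcal B$ have been happy since time $e_0$, so they are at peak rate.

This is a launch state for $\mathcal B$. It depends only on $m$, because the initial rates of the cross sessions of $\mathcal B$ affected no queue, and the old seed fluid is gone. Together with Appendix B, this proves Lemma 3. ∎

## V. Proof of the Main Theorems

The network of Section III depends only on $\rho,\omega$ and $t_0$, in our units. It has rational service rates and load at most $\rho$. Nothing in Section IV required two sessions to share the same $f$ or $g$.

Fix any assignment of admissible flow controls. By Lemma 3, applied to each half, $\Phi_{\mathcal B}\circ\Phi_{\mathcal A}$ maps $[bN,N]$ continuously into itself. So it has a fixed point $m^*$. Start from a launch state of size $m^*$ and run two half-cycles. The resulting launch state again has size $m^*$, and it depends only on $m^*$. Two more half-cycles therefore reproduce it exactly, and we have a periodic trajectory.

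In each period, every server is busy on one interval and empty on another. Every session has an interval in which it is happy and at peak rate, and then all its visits have positive rates. Every session also has an interval in which it injects nothing and has no stored fluid. For $S_j$ this is transfer $j+w$. For a feeder it is the launch phase in which the last server of its path drains. So the oscillations are wide, which proves Theorem 2.

To prove Theorem 1, give all sessions the same flow control and apply Lemma 1. ∎

## VI. Conclusions

In the fluid model, wide oscillations require neither priorities nor differences among the servers or the flow controls. Moreover, no positive bound on the load excludes them in all networks.

Several questions remain open. Lemma 3 gives a perpetual oscillation from a whole interval of launch sizes. We have not shown that it survives arbitrary small perturbations of the state, or that the periodic trajectory attracts nearby ones. Our network is also very large, and it would be useful to know how short its paths can be at a given load. Finally, our assumptions exclude a decrease that never reaches zero, as well as the delay-dependent rules of TCP Vegas mentioned in [1].

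## Appendix A. Proof of Lemma 2

Let $A_i$ be the cumulative input $i$, and let $A=\sum_iA_i$. Since $A'\ge c$, the server works at full rate in any solution, and $\theta'\ge1$. So $\psi=\theta^{-1}$ belongs to the set $\Psi$ of nondecreasing 1-Lipschitz functions on $[0,t_1]$ that vanish at $0$.

The cumulative departures of input $i$ from its $k$th visit are $A_i\circ\psi^k$. All departures sum to $ct$, so
$$\psi(t)=A^{-1}\Big(ct-\sum_i\sum_{k=2}^{k_i}A_i(\psi^k(t))\Big). \tag{13}$$

For any $\psi\in\Psi$, the argument of $A^{-1}$ has slope in $[0,c]$. Also $A^{-1}$ is $(1/c)$-Lipschitz. So the right side of (13) maps $\Psi$ into itself. In the supremum norm we have $\|\psi^k-\tilde\psi^k\|\le k\|\psi-\tilde\psi\|$. The map is therefore a contraction, with constant at most $c^{-1}\sum_{i:k_i>1}k_i^2\alpha_i<1$, and it has exactly one fixed point.

Conversely, given this fixed point, define the arrivals of input $i$ on visit $k$ as $A_i\circ\psi^{k-1}$. Let $c\theta$ be the sum of all these arrivals. Then $\theta'\ge1$, and (13) says that $\theta(\psi(t))=t$. So the FIFO equations hold. ∎

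## Appendix B. Continuity of the Return Map

Let $m^{(k)}\to m$ in $[bN,N]$, and consider the corresponding trajectories up to time $s_{n+1}$. Their cumulative flows are uniformly Lipschitz, and the times $s_j,e_j$ are bounded. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which these times converge and these functions converge uniformly. Flow conservation, the injection rules, and the relations $D\circ\theta=A$ all pass to the limit.

The launch phase is explicit and continuous in $m$. After it, $h_j$ is at least $\gamma(t-s_j)/2$ in transfer $j-1$, at least $d$ in holding phase $j$, and at least $\gamma(e_j-t)/2$ in transfer $j$. Outside these phases it is zero. These bounds also pass to the limit. So the limit has the busy servers listed in Table II, and they work at full rate.

The time $s_{j+1}$ is obtained by applying a fixed finite composition of the maps $\theta_i$ to $e_0/\lambda$. In the limit it is therefore still the time at which the front leaves $Q_j^K$.

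With the idle servers prescribed, each phase has only one solution. This follows from Lemma 2 in the first step of a transfer, and from the uniqueness of ordinary steps elsewhere. By induction over the phases, the limit is the trajectory constructed for $m$.

Finally, $\Phi_{\mathcal A}$ is the amount injected by $H_n$ up to time $s_{n+1}$, minus the amount that has begun its $M$th visit to $Q_n$ by then. Both terms converge along the subsequence. Hence $\Phi_{\mathcal A}(m^{(k)})\to\Phi_{\mathcal A}(m)$. ∎
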